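# The Price of Finite Order in Optimal Control with Sensor Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal (LQG) compensator for a plant with sensor delay $\tau$ is infinite dimensional. We determine what a linear time-invariant compensator with $N$ states can achieve in its place. For a fixed single input, single output plant with no imaginary poles and instability rate $\alpha>0$, we show that as $\tau\to\infty$: (1) If $N$ is proportional to $\tau$, the cost is at least $e^{2M\tau+o(\tau)}$, where $M>\alpha$ is given by elliptic integrals. When $M$ is finite and the unstable poles are real, this exponent is attained. (2) If $N/\tau\to\infty$, the order constraint acts asymptotically as an additional delay of $2\alpha\tau^2/(\pi^2N)$. Hence coming within a fixed factor of the optimal cost takes $\Theta(\tau^2)$ states. (3) A Kalman filter built on a Padé model, with a fixed feedback of the estimated plant states, fails to stabilize the delayed plant for every Padé order between a multiple of $\tau$ and a small exponential in $\tau$.

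## I. Introduction

A controller that sees an unstable plant through a delayed sensor must predict the present state from old measurements. For quadratic cost and Gaussian noise, the best controller is a Kalman filter followed by a predictor [2], and every stabilizing controller has a related structure [3]. The predictor stores a continuum of past inputs, so an implementation with finitely many states, whether electronic or neural, can only approximate it.

Cao, Cowan, and Freudenberg [1] analyze a natural finite dimensional scheme. They replace the delay by a Padé approximation, estimate the plant and Padé states together, and feed back the former. They prove that the optimal estimator splits into the Padé modes and a Kalman filter that ignores the delay. The approximation error remains in their formulas, to be reduced by raising the order. This leaves open how many states are needed, and how much better any other use of those states could be.

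Existing results address parts of this question. Integral and interpolation constraints limit all compensators, but do not involve the order [4], [5]. For a fixed delay, finite dimensional stabilizing compensators exist [6], and rational approximation of delay systems and predictors is well studied [7], [8]. Critical delays are known for certain fixed controller structures [9]. The closest approximation result is that of Jawecki and Singh [10]: an allpass function of degree $N$ can approximate $e^{-i\omega\tau}$ on $|\omega|\le\Omega$ with error below $2$ exactly when $\Omega\tau<(N+1)\pi$. This does not bound closed loop cost, since a compensator need not contain an approximation of the delay on any interval. We know of no earlier sharp bound on the cost in terms of both order and delay.

In this paper we fix the plant, assume that it is unstable and has no imaginary poles, and let the delay grow. Section II reduces the cost to an interpolation problem. In Section III we bound the cost of every compensator whose order is proportional to the delay, using Baernstein's star function [11] and a factorization of the kind known for generalized Nevanlinna functions [12]. In Section IV we attain the bound for plants whose unstable poles are real. Section V shows, without that restriction on the poles, that at larger orders the constraint acts as an extra delay, and finds the order needed for near-optimal cost. We return to the compensator of [1] in Section VI and discuss limitations in Section VII. The Appendix constructs the delay approximations that we use. They are multipoint Padé approximants [13], which we estimate by Rakhmanov's method for discrete orthogonal polynomials [14].

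### Notation

We write $s=\sigma+i\omega$ and $\|F\|^2=\frac1{2\pi}\int|F(i\omega)|^2d\omega$. The Lebesgue measure of $\mathcal A$ is $|\mathcal A|$. The letter $c$ denotes positive constants independent of $\tau$ and of the compensator. Limits are taken as $\tau\to\infty$, and $F_1\lesssim F_2$ means $F_1\le e^{o(\tau)}F_2$ uniformly in $s$. We write $F_1\equiv F_2 \pmod\beta$ if $(F_1-F_2)/\beta$ is analytic at the zeros of the polynomial $\beta$. By the Schwarz lemma, a positive real function $f$ satisfies

$$\frac{\sigma}{|1+s|^2}\le\frac{\operatorname{Re}f(s)}{f(1)}\le\frac{|f(s)|}{f(1)}\le\frac{|1+s|^2}{\sigma},\qquad\sigma>0.\tag{1}$$

## II. The Cost of a Finite-Order Compensator

Consider the system with scalar $u$, $d$, and $y$ given by

$$\dot x=Ax+Bu+Ed,\qquad y=Cx,\qquad w^m(t)=y(t-\tau)+\xi(t),\qquad x\in\mathbb R^n,$$

where $d$ and $\xi$ are independent white noises with intensities $V,W>0$. **Throughout the paper** we assume that:

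- $(A,C)$ is observable, and $(A,B)$ and $(A,E)$ are controllable;
- $A$ has no eigenvalue on the imaginary axis;
- the largest real part $\alpha$ of an eigenvalue of $A$ is positive.

Let $G=b/a$ and $G_d=b_d/a$ be the transfer functions from $u$ and $d$ to $y$, where $a(s)=\det(sI-A)$. Factor $a=a_+a_-$ into its unstable and stable parts.

The control law is $u=-K(s)w^m$, with $K$ real rational and strictly proper. The cost is the steady state value $J$ of $\mathbb E(y^2+Ru^2)$, where $R>0$. (Direct feedthrough would make $J$ infinite.) Let $J_N(\tau)$ be the infimum of $J$ over stabilizing compensators of order at most $N$, with $\inf\emptyset=\infty$, and let $J_\infty=\inf_NJ_N$. Define

$$L=e^{-s\tau}GK,\qquad T=\frac L{1+L}.$$

Let $\chi_c$ and $\chi_f$ be Hurwitz polynomials of degree $n$ with $|\chi_c|^2=|b|^2+R|a|^2$ and $|\chi_f|^2=V|b_d|^2+W|a|^2$ on the imaginary axis. The zeros of $\chi_f$ are the eigenvalues of the reduced-order Kalman filter of [1]. Put

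$$\Xi(s)=\frac{\chi_c(s)\chi_f(s)}{a_+(-s)a_-(s)b(s)},\qquad X=e^{s\tau}\,\Xi\,T .$$

**Lemma II.1.** *The compensator $K$ is stabilizing if and only if $(1-T)/a$ and $T/b$ are analytic in $\sigma\ge0$. In that case $X\in H^2$, $X\equiv e^{s\tau}\Xi \pmod{a_+}$, and $\big|\sqrt J-\|X\|\big|\le\sqrt V\|G_d\|$.*

*Proof.* Write $K=n_K/d_K$ in lowest terms. The characteristic function $f=ad_K+bn_Ke^{-s\tau}$ is of retarded type, and the two functions in the statement are $d_K/f$ and $n_Ke^{-s\tau}/f$. This proves the first claim. The function $X$ is then analytic and $O(1/s)$ in $\sigma\ge0$, and $T\equiv1\pmod{a_+}$. Finally,

$$y=(1-T)G_d\,d-e^{s\tau}T\xi,\qquad u=-(T/G)(G_d\,d+e^{s\tau}\xi).$$

Since $|\Xi|^2=(1+R|G|^{-2})(W+V|G_d|^2)$ on the axis, replacing $1-T$ by $-T$ turns the cost integral into $\|X\|^2$. The triangle inequality gives the bound. ∎

For $F$ analytic near the unstable poles, let $\|F\|_*$ be the least norm of an $H^2$ function congruent to $F$ modulo $a_+$. The minimizer is strictly proper with denominator $a_+(-s)$, and is real if $F$ is. Define

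$$\mu(t)=\|e^{st}\Xi\|_*,\qquad\text{so that}\qquad \sqrt{J_\infty(\tau)}\ge\mu(\tau)-O(1).\tag{2}$$

The function $\mu$ is nondecreasing, because delays preserve the $H^2$ norm. Fix a union $\mathcal N$ of small closed disks around the unstable poles. Since $\|\cdot\|_*$ is a norm on a finite dimensional algebra, and $\Xi$ does not vanish at these poles,

$$\mu(t)=\Theta(t^{r_0-1}e^{\alpha t}),\qquad \|e^{\phi}F\|_*\le\exp\big(c\max_{\mathcal N}|\phi|\big)\,\|F\|_*\tag{3}$$

for analytic $\phi$. Here $r_0$ is the largest multiplicity of a pole with real part $\alpha$. We shall see in Section V that $J_\infty\sim\mu^2$, so without an order constraint the cost is $e^{2\alpha\tau+o(\tau)}$.

## III. Limited Order Raises the Growth Rate of the Cost

In this section we allow $D$ states per unit of delay. We first describe the extremal gain profile. Let $\mathbf K$ and $\mathbf E$ denote the complete elliptic integrals. For $D>0$, $0<k<1$, and $k'=\sqrt{1-k^2}$, define

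$$\omega_2=\frac{\pi D}{\mathbf E(k)},\quad\omega_1=k\omega_2,\quad g(s)=\sqrt{\frac{s^2+\omega_2^2}{s^2+\omega_1^2}},\quad U(s)=\operatorname{Re}\int_s^\infty(g(z)-1)\,dz.\tag{4}$$

In $\sigma>0$ the principal root is analytic, $\operatorname{Re}g>0$, and $g-1=O(s^{-2})$. Thus $U$ is harmonic there, continuous up to the axis, and zero at infinity.

On the axis $g$ is real, except for $\omega_1<|\omega|<\omega_2$, where it is imaginary. Hence $U(i\omega)=0$ for $|\omega|\ge\omega_2$, and $U(i\omega)$ rises to a constant value $M$ on $|\omega|\le\omega_1$. The standard elliptic substitutions give

$$M=\omega_2\big(\mathbf K(k')-\mathbf E(k')\big),\qquad\int_{-\omega_1}^{\omega_1}g(i\omega)\,d\omega=2\pi D.\tag{5}$$

By the maximum principle, $0<U<M$ in $\sigma>0$.

Fix $D$ and increase $k$. Then $\omega_1$ increases and $\omega_2^2-\omega_1^2=(\pi Dk'/\mathbf E(k))^2$ decreases, so $g$ decreases on the positive real axis. It follows that $U(\alpha)$ and $M=U(0)$ are strictly decreasing in $k$, and both tend to zero as $k\to1$. As $k\to0$ we have $M\to\infty$ and

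$$U(\alpha)-\alpha\to2D\operatorname{arsinh}(2D/\alpha)-\sqrt{\alpha^2+4D^2}.$$

This limit is positive exactly when $D>D_0=0.7544\ldots\times\alpha$. For such $D$ there is a unique $k$ with $U(\alpha)=\alpha$, or equivalently

$$\int_0^\alpha\sqrt{\frac{t^2+\omega_2^2}{t^2+k^2\omega_2^2}}\;dt=\omega_2\big(\mathbf K(k')-\mathbf E(k')\big).\tag{6}$$

Denote the common value of the two sides by $M_*(D)$, and note that $M_*(D)>\alpha$. For $0<D\le D_0$ put $M_*(D)=\infty$. Some rounded values follow.

| $k^2$ | 0.1 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $D/\alpha$ | 0.80 | 1.18 | 2.04 | 4.54 |
| $M_*/\alpha$ | 2.43 | 1.39 | 1.15 | 1.05 |

The order enters our lower bound through the next lemma. It limits how quickly a closed loop gain can fall as we move into the right half plane.

**Lemma III.1.** *Let $K$ be stabilizing, let $\deg GK\le m$ and $\tau>1$, and assume that $Z=1-2T$ has no imaginary zeros. Then there is $h\in[\tau^{-1/2},\tau^{-1/4}]$ such that, for every set $\mathcal A\subset\mathbb R$ of finite measure,*

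$$\int_{\mathcal A}\log\left|\frac{Z(1/\tau+i\omega)}{Z(h+i\omega)}\right|d\omega\le\Big(2\pi+\frac{48}{\log\tau}\Big)mh+|\mathcal A|\log\tau.\tag{7}$$

*Proof.* The function $Z=(1-L)/(1+L)$ is analytic in $\sigma\ge0$ and tends to $1$ at infinity. Let $z_1,\dots,z_r$ be its zeros there, and put

$$Z_1=Z\Big/\prod_j(s-z_j)(s+\bar z_j).$$

Then $Z_1$ has a bounded harmonic argument $\theta$, with $\theta=-2r\arg s+o(1)$ at infinity.

The product is real on the axis. Hence $\theta(i\omega)\in\pi/2+\pi\mathbb Z$ only where $\operatorname{Re}Z=0$, that is, where $|GK|=1$. This equation does not involve the delay, and it has at most $2m$ real solutions. The integer nearest to $\theta(i\omega)/\pi$ therefore passes from $r$ to $-r$ by at most $2m$ jumps, of size $-\epsilon_l=\pm1$, at points $t_l$. In particular $r\le m$. The function $H=Z_1\prod_l(s-it_l)^{\epsilon_l}$ has a bounded harmonic argument with boundary values in $[-\pi/2,\pi/2]$. Thus

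$$Z=H\prod_j(s-z_j)(s+\bar z_j)\prod_l(s-it_l)^{-\epsilon_l},\qquad\operatorname{Re}H>0.$$

Write $\eta=1/\tau$. We bound the contribution of each factor to the left side of (7).

The Schwarz–Pick inequality $|H'/H|\le1/\sigma$ shows that $H$ contributes at most $|\mathcal A|\log(h/\eta)\le|\mathcal A|\log\tau$. A factor $s-it_l$ contributes at most zero. A factor $(s-it_l)^{-1}$ contributes at most $\int_{\mathbb R}\log|(h+it)/(\eta+it)|\,dt\le\pi h$.

For the $j$th pair put $x_j=\operatorname{Re}z_j$ and $t=\omega-\operatorname{Im}z_j$. Its squared modulus $S(\sigma)=((\sigma-x_j)^2+t^2)((\sigma+x_j)^2+t^2)$ satisfies

$$S(\eta)-S(h)=(h^2-\eta^2)(2x_j^2-2t^2-h^2-\eta^2).$$

So the pair contributes at most zero if $h\ge\sqrt2x_j$. Otherwise it contributes at most

$$\frac12\int_{\mathbb R}\log\Big(1+\frac{2h^2}{(h-x_j)^2+t^2}\Big)dt\le\frac{2\pi h^2}{\sqrt{(h-x_j)^2+2h^2}}\le h\cdot\frac{8h}{x_j}.$$

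The integral of $8h/x_j$ against $dh/h$ over $0<h<\sqrt2x_j$ is less than $12$. Averaging over $[\tau^{-1/2},\tau^{-1/4}]$ therefore gives an $h$, independent of $\mathcal A$, for which all pairs together contribute at most $48mh/\log\tau$. ∎

We also use the following theorem of Baernstein [11, Theorem A]. If $Y$ is subharmonic in an annulus centered at the origin, then $\sup_{|\mathcal A|=2\theta}\int_{\mathcal A}Y(re^{it})\,dt$, taken over $\mathcal A\subset[-\pi,\pi]$, is a subharmonic function of $re^{i\theta}$ in the upper half of the annulus.

**Theorem III.2.** *If $N/\tau\to D\in(0,\infty)$, then*

$$\liminf_{\tau\to\infty}\frac{\log J_N(\tau)}{2\tau}\ge M_*(D).$$

*Proof.* Suppose not. By Lemma II.1 and the monotonicity above, we can choose $k$ so that $U(\alpha)<\alpha$ and so that, along a sequence of delays, some stabilizing compensators of order at most $N$ satisfy $\|X\|<e^{M\tau}$. Both inequalities persist if $D$ in (4) is replaced by a slightly larger $\bar D$, and we use that profile from now on. Multiplying each $K$ by a constant close to $1$, we may assume that $Z$ has no imaginary zeros. Fix $\varepsilon>0$ with $U(\alpha)+\varepsilon<\alpha$, and let $\eta=1/\tau$.

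*Step 1: a contact point.* The function $Y=\log^+|e^{s\tau}T|$ is continuous and subharmonic in the right half plane, and vanishes for large $|s|$. Since $1/\Xi$ is bounded and $|X(s)|\le\|X\|/\sqrt{2\sigma}$,

$$Y\le M\tau+O(\log\tau)\qquad(\sigma\ge\eta).\tag{8}$$

For $l\ge0$ define

$$Y^\star(\sigma,l)=\sup_{|\mathcal A|=2l}\int_{\mathcal A}Y(\sigma+i\omega)\,d\omega,\qquad\Gamma(\sigma,l)=\tau\int_{-l}^l\big(U(\sigma+i\omega)+\varepsilon\big)d\omega.$$

The function $\Gamma$ is harmonic in $(\sigma,l)$. The function $Y^\star$ is continuous, bounded, and zero for $l=0$ and for large $\sigma$. It is also subharmonic: extend $Y$ periodically in $\omega$ with an arbitrarily large period, pass to an annulus by the exponential map, and apply Baernstein's theorem.

At a plant pole with real part $\alpha$ we have $T=1$, so $Y=\alpha\tau$. Hence $Y^\star-\Gamma>0$ at $(\alpha,l)$ for small $l>0$. Since $\Gamma\ge2\varepsilon\tau l$, the difference attains a positive maximum on $\{\sigma\ge\eta,\ l\ge0\}$. By the maximum principle it does so at a point $(\eta,l)$ with $l>0$.

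*Step 2: the gain at the contact point.* Let $\mathcal A$ attain the supremum at $(\eta,l)$. Delete from $\mathcal A$ a small subset on which $Y$ is close to its essential infimum, and use maximality in $l$. This gives

$$Y(\eta+i\omega)\ge\tau\big(U(\eta+il)+\varepsilon\big)\ge\varepsilon\tau\quad\text{for almost every }\omega\in\mathcal A.\tag{9}$$

If $l\le\omega_1$, then $U(\eta+il)=M-o(1)$, which contradicts (8). Thus $l>\omega_1$. It also follows from (9) that $Y(\eta+i\omega)=\log|Z(\eta+i\omega)|+O(1)$ on $\mathcal A$.

*Step 3: the slope at the contact point.* Take $h$ from Lemma III.1 with $m=N+n$. Let $\mathcal A'$ be the part of $\mathcal A$ where $|Z(h+i\omega)|<2$. Applying (7) to $\mathcal A'$ and using (9) yields $|\mathcal A'|=O(h)$.

On the line $\sigma=h$ we have $Y\ge\tau h+\log|Z/4|$ on $\mathcal A\setminus\mathcal A'$, and $Y\ge\log|Z/4|$ on $\mathcal A'$. Applying (7) to $\mathcal A$ now gives

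$$Y^\star(\eta,l)-Y^\star(h,l)\le\tau h\big(2\pi D-2l+(1+l)\,o(1)\big).$$

By maximality, the left side is at least

$$\Gamma(\eta,l)-\Gamma(h,l)=\tau\int_\eta^h\!\int_{-l}^l(\operatorname{Re}g-1)\,d\omega\,d\sigma .$$

Therefore

$$\frac1h\int_\eta^h\!\int_{-l}^l\operatorname{Re}g\;d\omega\,d\sigma\le2\pi D+(1+l)\,o(1).$$

Since $\operatorname{Re}g>0$ and $g\to1$ at infinity, this forces $l$ to remain bounded. Since $l>\omega_1$, Fatou's lemma and (5) show that the left side has lower limit at least $2\pi\bar D$. This contradicts $\bar D>D$. ∎

## IV. A Compensator That Attains the Bound

We now construct a loop in which $|e^{s\tau}T|$ stays below the profile $e^{\tau U}$, up to a subexponential factor. The construction uses rational approximations of $\coth(s\tau/2)$ whose interpolation points are spread along the band $|\omega|\le\omega_1$. The following lemma is proved in the Appendix.

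**Lemma IV.1.** *Fix $D$ and $k$, and let $m=\lfloor D\tau\rfloor-1$. For large $\tau$ and $j\in\{m-2,m-1\}$, there are real polynomials $p_j,q_j$ of degree at most $m+1$, with remainders $\Delta_j=q_j\coth(s\tau/2)-p_j$, such that:*

*(i) The functions $\rho=q_{m-1}/q_{m-2}$, $\vartheta=-\Delta_{m-1}/\Delta_{m-2}$, and $p_{m-1}/q_{m-1}$ are positive real. Moreover $\rho$ is odd, and $\log\rho(1)$ and $\log\vartheta(1)$ are $o(\tau)$.*

*(ii) For each fixed $\eta>0$, we have $|q_{m-2}/\Delta_{m-2}|\lesssim e^{\tau U}|1+s|^{-2}$ in $\sigma\ge\eta$.*

*(iii) We have $|\Delta_j/q_j|\lesssim e^{-\tau U}|1+s|^6$ in $\sigma\ge1/\tau$.*

**Proposition IV.2.** *Fix $D$ and $k$ such that $U(\zeta)>\operatorname{Re}\zeta$ at every unstable pole $\zeta$. Then for large $\tau$ there are stabilizing compensators of order at most $D\tau+o(\tau)$ with $J\le e^{2M\tau+o(\tau)}$.*

*Proof.* Fix $\eta>0$ so small that the hypothesis also holds at each $\zeta+\eta$. For a real rational parameter $\psi$, put

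$$q=q_{m-1}-\psi q_{m-2},\qquad p=p_{m-1}-\psi p_{m-2},\qquad L_0=e^{-s\tau}\frac{q+p}{q-p}.$$

The identity

$$(q-p)+(q+p)e^{-s\tau}=(1-e^{-s\tau})\big(q\coth(s\tau/2)-p\big)\tag{10}$$

shows that $T_0=L_0/(1+L_0)$ is given by

$$T_0=\frac1{e^{s\tau}-1}\Big(\gamma\,\frac{\psi-\rho}{\psi+\vartheta}-1\Big),\qquad\gamma=\frac{2q_{m-2}}{(1-e^{-s\tau})\Delta_{m-2}}.\tag{11}$$

*Step 1: interpolation.* Let $b_+$ be the factor of $b$ containing its zeros in $\sigma\ge0$. Put $\beta(s)=a_+(s-\eta)b_+(s-\eta)$ and $n_0=\deg\beta$. Define $\epsilon=e^{s\tau}/\gamma$ near the shifted poles and $\epsilon=1/\gamma$ near the shifted zeros. By Lemma IV.1(iii), $\epsilon=O(e^{-c\tau})$ on fixed disks around these points. By (1), the function

$$\psi_*=(\rho+\epsilon\vartheta)/(1-\epsilon)$$

equals $\rho+O(e^{-c\tau})$ on these disks. Suppose that $\psi\equiv\psi_*\pmod\beta$, with $\operatorname{Re}\psi>0$ at the zeros of $\beta$. Then (11) shows that $T_1(s)=T_0(s+\eta)$ satisfies

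$$T_1\equiv1\pmod{a_+},\qquad T_1\equiv0\pmod{b_+}.\tag{12}$$

We find such a $\psi$ of bounded degree. Being odd and positive real, $\rho$ is a nonnegative combination of the functions $s$ and $s/(s^2+t^2)$, $t\ge0$. By Carathéodory's theorem for cones, some nonnegative combination $\hat\rho$ of at most $n_0+1$ of them satisfies $\hat\rho\equiv\rho\pmod\beta$ and $\hat\rho(1)=\rho(1)$. Set

$$\psi=\hat\rho+\kappa+\frac{f(s)}{(1+s)^{n_0+1}},$$

where $\kappa>0$, and the real polynomial $f$ of degree less than $n_0$ is determined by $\psi\equiv\psi_*\pmod\beta$.

The last term is $O(\kappa+e^{-c\tau})|1+s|^{-2}$. By (1), $\operatorname{Re}\hat\rho\ge\frac12\eta\rho(1)|1+s|^{-2}$ in $\sigma\ge\eta/2$. Taking $\kappa$ to be a small constant multiple of $\rho(1)$ gives $\operatorname{Re}\psi\ge\kappa$ in that half plane. Hence

$$\left|\frac{\psi-\rho}{\psi+\vartheta}\right|\le1+\frac{|\rho+\vartheta|}{\kappa}\lesssim|1+s|^2,$$

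and Lemma IV.1(ii) yields

$$|e^{s\tau}T_0(s)|\lesssim e^{\tau U(s)}\qquad(\sigma\ge\eta/2).\tag{13}$$

*Step 2: roll-off.* By (13), $T_1$ is analytic and $|T_1|\lesssim e^{M\tau}$ in $\sigma\ge-\eta/2$. Since $U\to0$ at infinity, there is a constant $\Omega_0$ such that $|T_1|\lesssim e^{-\eta\tau/2}$ for $\sigma\ge0$ and $|s|\ge\Omega_0$. The rational function

$$\ell_1=e^{s\tau}L_0(s+\eta)=e^{s\tau}T_1/(1-T_1)$$

has degree at most $m+O(1)$, and it is proper by (13). Define

$$F=\Big(1-\Big(\frac s{s+\tau}\Big)^r\Big)^{n+1},\qquad r=\Big\lceil\frac\tau{\sqrt{\log\tau}}\Big\rceil,\qquad K=\frac{F\ell_1}G.$$

Then $K$ is strictly proper, of order at most $D\tau+o(\tau)$, and

$$T=\frac{FT_1}{1-(1-F)T_1},\qquad1-T=\frac{1-T_1}{1-(1-F)T_1}.$$

In $\sigma\ge0$ the function $1-F$ is $O(1)$, and it is $O((\Omega_0/\tau)^r)$ for $|s|\le\Omega_0$. The latter bound decays faster than every exponential, so $(1-F)T_1\to0$ uniformly. By (12) and Lemma II.1, $K$ is stabilizing.

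Finally, $|\Xi T_1|\lesssim e^{M\tau}|1+s|^n$ on the axis. Near an imaginary zero of $b$, this follows from (12) and the maximum principle on a small disk. Since $|F|\lesssim|1+s|^{-n-1}$, we obtain $\|X\|\lesssim e^{M\tau}$. ∎

**Theorem IV.3.** *Assume that all unstable poles are real. If $N/\tau\to D\in(D_0,\infty)$, then*

$$\lim_{\tau\to\infty}\frac{\log J_N(\tau)}{2\tau}=M_*(D).$$

*Proof.* Take $k$ slightly below the solution of (6), so that $U(\alpha)>\alpha$. Then decrease $D$ slightly, preserving this inequality. The function $U(\sigma)-\sigma$ is decreasing, so Proposition IV.2 applies. It gives compensators of order at most $N$ with $M$ arbitrarily close to $M_*(D)$. Theorem III.2 is the reverse inequality. ∎

Thus the exponent depends only on $\alpha$ and $D$. The plant zeros, the remaining poles, and the weights $V$, $W$, and $R$ do not affect it.

## V. Finite Order Acts as Additional Delay

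Expanding (6) near $k=1$ gives $M_*(D)-\alpha\sim2\alpha^2/(\pi^2D)$ as $D\to\infty$. This is the change in exponent that a slightly longer delay would produce. We now show that the interpretation is asymptotically exact, for complex poles as well as real ones, and at a precision that resolves constant factors in the cost. We first bound the set of frequencies at which $|T|$ can be large.

**Lemma V.1.** *Let $K\neq0$, $\deg GK\le m$, and $0<\theta<1$. The set $\mathcal E$ of $\omega\in[-\Omega',\Omega']$ with $|\arg(-L(i\omega))|\le\theta$ satisfies*

$$|\mathcal E|\le\frac{2\pi m}\tau+O\Big(\theta\Omega'+\frac{\theta m}\tau\Big).$$

*Proof.* Away from the at most $2m$ imaginary zeros and poles of $GK$, the phase $\phi$ of $-L(i\omega)$ satisfies $\phi'=-\tau+\phi_0$. Here $\phi_0$ is strictly proper of degree at most $4m$, and $\int|\phi_0|\le2\pi m$. Hence $[-\Omega',\Omega']$ splits into at most $6m+1$ intervals on which $\phi$ is monotone. If $\phi$ varies by $v$ on one of them, the part of $\mathcal E$ in it contributes at most $2\theta(v/2\pi+2)$ to $\int|\phi'|$. The variations sum to at most $2\tau\Omega'+2\pi m$. The claim follows from $\tau|\mathcal E|\le\int_{\mathcal E}(|\phi_0|+|\phi'|)$. ∎

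**Theorem V.2.** *Assume that $N/\tau\to\infty$, and let $\delta=2\alpha\tau^2/(\pi^2N)$. Then*

$$\log J_N(\tau)=\log J_\infty(\tau+\delta)+o(1+\delta).$$

*Moreover, $J_\infty(\tau)\sim\mu(\tau)^2$.*

*Proof.* It suffices to show, for $N\le\tau^3$, that

$$\log J_N(\tau)=2\log\mu(\tau+\delta)+o(1+\delta).\tag{14}$$

Indeed, the case $N=\lfloor\tau^3\rfloor$ together with (2) and (3) gives $J_\infty\sim\mu^2$, and larger $N$ are then covered by monotonicity. Fix a small $\varepsilon>0$, and note that $\delta=o(\tau)$.

*Lower bound.* Let $K$ be stabilizing of order at most $N$. Put $\Omega=\pi(N+n)/\tau$, so that $\Omega\to\infty$ and $\Omega=O(\tau^2)$. Consider the symmetric set

$$\mathcal G=\{\omega:\ \varepsilon\Omega\le|\omega|\le\Omega/\varepsilon,\ |T(i\omega)|\le\tau\}.$$

Where $|T|>\tau$ we have $|1+1/L|<1/\tau$, so $|\arg(-L)|\le2/\tau$. By Lemma V.1, such frequencies occupy measure at most $(2+o(1))\Omega$ in $|\omega|\le\Omega/\varepsilon$. Since $\omega^{-2}$ decreases with $|\omega|$, for large $\tau$ we get

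$$\frac{2(1-3\varepsilon)}\Omega\le\int_{\mathcal G}\frac{d\omega}{\omega^2}\le\frac2{\varepsilon\Omega}.$$

Define the bounded analytic function

$$\Psi(s)=\exp\Big(\frac{(1-\varepsilon)\alpha\tau}\pi\int_{\mathcal G}\frac s{s^2+\omega^2}\,d\omega\Big).$$

Its boundary modulus is $e^{(1-\varepsilon)\alpha\tau}$ on $\mathcal G$ and $1$ elsewhere. On $\mathcal G$ we have $|X|\le\tau^{O(1)}$, whereas $\|X\|\ge\mu(\tau)\ge ce^{\alpha\tau}$. Hence $\|\Psi X\|=(1+o(1))\|X\|$.

On $\mathcal N$, however, $\Psi$ acts as a time advance:

$$\log\Psi(s)=\delta_1s+o(\delta),\qquad(1-5\varepsilon)\delta\le\delta_1\le\delta/\varepsilon.$$

Since $\Psi X\equiv\Psi e^{s\tau}\Xi\pmod{a_+}$, the monotonicity of $\mu$ and (3) give

$$\|\Psi X\|\ge e^{-o(\delta)}\mu(\tau+\delta_1)\ge e^{-O(\varepsilon\delta)-o(\delta)}\mu(\tau+\delta).$$

These estimates are uniform in $K$. Letting $\varepsilon\to0$ proves the lower bound in (14).

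*Upper bound.* Now put $\Omega=(1-\varepsilon)\pi N/\tau$ and $\tau'=\Omega\tau$. Choose $k$ with $(1-\varepsilon)\mathbf E(k)/k<1$, and take $D=\mathbf E(k)/(\pi k)$, so that $\omega_1=1$. Apply Lemma IV.1 with delay $\tau'$, and define

$$P(s)=e\cdot\frac{p_{m-1}-q_{m-1}}{p_{m-1}+q_{m-1}}\Big(\frac s\Omega+\frac1{\tau'}\Big).$$

Then $\deg P\le(1-c)N$. By part (i) of the lemma, $|P|\le e$ in $\sigma\ge0$. For $s\in\mathcal N\cup[-i\Omega,i\Omega]$, the point $s/\Omega+1/\tau'$ approaches the segment $[-i,i]$, on which $U=M>0$. Thus (10), part (iii), and $|1+p_{m-1}/q_{m-1}|\ge1$ give

$$|P(s)-e^{-s\tau}|\le e^{-cN},\qquad s\in\mathcal N\cup[-i\Omega,i\Omega].\tag{15}$$

Next let $B_r$ be the Butterworth polynomial of degree $r=\lceil(1+\varepsilon)\alpha\tau/\varepsilon\rceil$, with $B_r(0)=1$ and $|B_r(i\omega)|^2=1+\omega^{2r}$. The stable filter

$$F(s)=B_r(s/\Omega)/B_r(e^\varepsilon s/\Omega)$$

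satisfies $|F|\le1$ on the axis, and $|F(i\omega)|\le\sqrt2e^{-(1+\varepsilon)\alpha\tau}$ for $|\omega|\ge\Omega$. Summing over the zeros of $B_r$ gives $\log B_r(z)=z/\sin(\pi/2r)+O(r|z|^2)$ for $|z|\le1/2$. Therefore, on $\mathcal N$,

$$\log F=-\delta_2s+o(\delta),\qquad\delta_2=\frac{2r(e^\varepsilon-1)}{\pi\Omega}=(1+O(\varepsilon))\delta.$$

Let $X_0$ be the minimum norm function congruent to $\Xi/(PF)$ modulo $a_+$. Since $N/\tau\to\infty$, (15) shows that $e^{s\tau}P\to1$ on $\mathcal N$. Hence (3) gives

$$\|X_0\|\le e^{O(\varepsilon\delta)+o(1+\delta)}\mu(\tau+\delta)=e^{\alpha\tau+o(\tau)}.\tag{16}$$

Because $X_0$ has a fixed denominator, $\sup_{\sigma\ge0}|X_0|=O(\|X_0\|)$. Define

$$Q=\frac{FX_0}\Xi,\qquad K=\frac Q{G(1-PQ)}.\tag{17}$$

The compensator is strictly proper, and its order is at most $\deg P+r+O(1)\le N$ for large $\tau$. It yields

$$T=\frac{e^{-s\tau}Q}{1+Q(e^{-s\tau}-P)},\qquad1-T=\frac{1-PQ}{1+Q(e^{-s\tau}-P)}.$$

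The product $Q(e^{-s\tau}-P)$ tends to zero uniformly on the axis, by (15) for $|\omega|\le\Omega$ and by the attenuation of $F$ elsewhere. Being bounded and analytic, it does so throughout $\sigma\ge0$. Also $PQ\equiv1\pmod{a_+}$, and $Q/b$ is analytic in $\sigma\ge0$. Thus $K$ is stabilizing and $\|X\|\le(1+o(1))\|X_0\|$. Letting $\varepsilon\to0$ in (16) completes the proof. ∎

**Corollary V.3.** *Fix $\gamma>1$, and let $N_\gamma(\tau)$ be the least $N$ with $J_N(\tau)\le\gamma J_\infty(\tau)$. Then $N_\gamma(\tau)=\Theta(\tau^2)$. If the only pole with real part $\alpha$ is $\alpha$ itself, then*

$$N_\gamma(\tau)\sim\frac{4(\alpha\tau)^2}{\pi^2\log\gamma}.$$

*Proof.* For $N\sim\kappa\tau^2$, Theorem V.2 gives $J_N/J_\infty\sim\mu(\tau+\delta)^2/\mu(\tau)^2$ with $\delta=2\alpha/(\pi^2\kappa)$. By (3), this ratio eventually exceeds $\gamma$ if $\kappa$ is small, and stays below $\gamma$ if $\kappa$ is large. Under the additional hypothesis $\mu(t)\sim ct^{r_0-1}e^{\alpha t}$, so the ratio tends to $e^{4\alpha^2/(\pi^2\kappa)}$. Both claims follow because $J_N$ is nonincreasing in $N$. ∎

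## VI. Relation to the Padé-Based Compensator

The compensator of [1, Sections II–III] uses the Padé approximation $P_N$ and has order $N+n$, so our lower bounds apply to it. In fact it needs far more states than they require. We use two known results.

- By [1, Proposition III.1], if the Padé poles, the plant poles, and the zeros of $\chi_f$ are disjoint, then the optimal estimator for the augmented system has as eigenvalues the Padé poles and the zeros of $\chi_f$. We assume this disjointness, and the controllability and observability conditions of [1].
- Write $P_N(s)=\prod_{l}(z_l-s\tau)/(\bar z_l+s\tau)$, where $\operatorname{Re}z_l>0$. The Padé coefficients give $\sum z_l=N(N+1)$, and Saff and Varga [15] show that $|z_l|<2N+4/3$.

**Proposition VI.1.** *Fix $D>0$ and a state feedback gain that stabilizes the undelayed plant. There is $c>0$ such that, for large $\tau$ and $D\tau\le N\le e^{c\tau}$, the compensator formed from this gain and the optimal estimator of [1] does not stabilize the delayed plant.*

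*Proof.* Write $P_N=n_P/d_P$, and write $K=n_K/d_K$ with $d_K$ the characteristic polynomial of the compensator. The separation principle and the first result above give

$$a\,d_P\,d_K+b\,n_P\,n_K=\chi\,d_P^2,$$

where $\chi$ is a fixed Hurwitz polynomial of degree $2n$. Thus $d_P$ divides $bn_K$, and $Q=bn_K/(d_P\chi)$ is strictly proper with denominator $\chi$. Moreover $QP_N=1$ at every unstable pole. With the true delay, the characteristic function is

$$\chi d_P\big(1-Q(P_N-e^{-s\tau})\big).\tag{18}$$

At a pole $\zeta$ with real part $\alpha$, the inequality $-\log t\ge(1-t^2)/2$ gives

$$\log|Q(\zeta)|=-\log|P_N(\zeta)|\ge\frac{2\alpha\tau N^2}{(|\zeta|\tau+4N)^2}\ge c_1\tau$$

for a constant $c_1>0$. Choose $\omega_*\in[11N/\tau,19N/\tau]$ with $i\omega_*$ at distance at least $N/(n\tau)$ from each of the fewer than $2n$ zeros of $Q$. Comparing factors shows that $|Q(i\omega_*)/Q(\zeta)|$ is at least a constant times $(N/\tau)^{-2n}$. So $|Q(i\omega_*)|\to\infty$ if $c<c_1/(2n)$. Within distance $O(1/\tau)$ of $i\omega_*$, the function $Q$ is constant up to a factor $1+o(1)$.

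For $10N\le\omega\tau\le20N$, the group delay of $P_N$ is

$$\tau\sum_l\frac{2\operatorname{Re}z_l}{|\bar z_l+i\omega\tau|^2}\in\Big[\frac\tau{288},\frac\tau9\Big].$$

Consecutive solutions of $P_N(i\omega)=e^{-i\omega\tau}$ are therefore between $2\pi/\tau$ and $9\pi/(4\tau)$ apart. From one to the next, $\arg P_N$ falls by between $\pi/144$ and $\pi/4$. Hence some solution $s_0$ within $O(1/\tau)$ of $i\omega_*$ has $|\arg(QP_N)(s_0)|\le\pi/4$.

Near $s_0$ we have $P_N'/P_N=O(\tau)$. In the variable $z=\tau(s-s_0)$ it follows that, uniformly,

$$(P_N(s)-e^{-s\tau})/P_N(s_0)=\kappa z+O(z^2),\qquad8/9\le\kappa\le1.$$

By Rouché's theorem, (18) has a zero at $z=(1+o(1))/(\kappa\,(QP_N)(s_0))$. This point lies in the right half plane. ∎

The proof shows that the compensator of [1] also has the form (17), with $P=P_N$. Its function $Q$ has bounded degree, and so is still exponentially large at frequencies where the Padé model has failed. In (17), the filter $F$ removes this gain using $O(\tau)$ states. Its low frequency lag is the extra delay $\delta$, which Theorem V.2 shows to be asymptotically unavoidable.

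## VII. Discussion

For long delays, the order of a compensator affects the cost on two scales. With order proportional to $\tau$, the cost exceeds the optimum by at least an exponential factor, whose exact rate is given by (6) when the unstable poles are real. The excess becomes a constant factor only at order proportional to $\tau^2$. For a single real dominant pole, a cost within a factor of two of the optimum takes asymptotically $0.585(\alpha\tau)^2$ states. No change of delay approximation, estimator, or state feedback can improve these laws.

Our results concern linear time-invariant compensators with exact knowledge of the plant and delay. They are asymptotic, and should not be read as numerical predictions for sensorimotor loops in which $\alpha\tau$ is of order one. We have not treated imaginary poles or multiple sensors. For complex unstable poles and order proportional to $\tau$, Theorem III.2 and Proposition IV.2 give lower and upper bounds that need not coincide. Finding the exact exponent in that case remains open.

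## Appendix: Proof of Lemma IV.1

**Two densities.** Let $\varphi(\omega)=g(i\omega)/2\pi$ for $|\omega|<\omega_1$, and $\varphi=0$ elsewhere. Let

$$\nu(\omega)=\varphi(\omega)+\big(1-\operatorname{Re}g(i\omega)\big)/2\pi.$$

Then $\nu=1/2\pi$ on $[-\omega_2,\omega_2]$. Outside this interval, $0<\nu<1/2\pi$ and $\nu=O(\omega^{-2})$. Since $g-1\in H^1$, the Schwarz integral formula gives

$$g(s)-1=-2\int\frac{\nu(t)-\varphi(t)}{s-it}\,dt.$$

The left side is $O(s^{-2})$, so $\int\nu=\int\varphi=D$. Integrating in $s$ yields

$$U(s)=2\int\log|s-it|\,(\nu(t)-\varphi(t))\,dt.\tag{19}$$

**Discretization.** Choose $t_1,\dots,t_m\in[-\omega_1,\omega_1]$, symmetric about zero, with counting function within $O(1)$ of $\tau\int_{-\infty}^\omega\varphi$. Let $\Lambda=(2\pi i/\tau)\mathbb Z$ be the set of poles of $\coth(s\tau/2)$. For $l=1,\dots,m$, let $\lambda_l$ be the lowest point $i\omega\in\Lambda$ with $\tau\int_{-\infty}^\omega\nu\ge l$.

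The $\lambda_l$ are distinct because $\nu\le1/2\pi$, and $|\lambda_l|=O(\tau)$. For large $\tau$ they include every lattice point with $-\omega_2+2\pi/\tau\le\omega\le\omega_2$, while $\lambda_1$ and $\lambda_m$ lie outside this band. Put

$$\Pi(s)=\prod_l(s+1/\tau-it_l),\qquad S(s)=\prod_l(s-\lambda_l).$$

The difference of the two counting functions deviates from $\tau\int_{-\infty}^t(\nu-\varphi)$ by $O(\min(1,\tau/|t|))$. Uniformly in $\sigma\ge1/\tau$,

$$\int\frac{\min(1,\tau/|t|)}{|s-it|}\,dt=O(\log\tau),$$

as one sees by splitting at $|t-\omega|=\tau$ and applying Cauchy–Schwarz to the outer part. Integration by parts in (19), together with the uniform continuity of $U$, therefore gives

$$|S(s+1/\tau)/\Pi(s)|=e^{\tau U(s)/2+o(\tau)}\qquad(\sigma\ge0).\tag{20}$$

In $\sigma\ge0$, replacing $s$ by $s+1/\tau$ increases the modulus of each factor of $S$. The total increase is by a factor of at most $\exp\sum_l(\tau|s-\lambda_l|)^{-1}=\tau^{O(1)}$, provided that $\sigma\ge1/\tau$, or that $s$ is a zero of $S$ and the vanishing factor is omitted. Hence

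$$|S'(\lambda_l)|\gtrsim|\Pi(\lambda_l)|,\qquad|S/\Pi|\gtrsim e^{\tau U/2}\quad(\sigma\ge1/\tau).\tag{21}$$

We shall also use the fact that $|s-\lambda_l|$ and $|1+s|$ agree within a factor $\tau^{O(1)}$ when $\sigma\ge1/\tau$.

**Orthogonal polynomials.** Let $q_0,\dots,q_{m-1}$ be the orthonormal polynomials, with positive leading coefficients, for the weights $w(\lambda)=(2/\tau)|\Pi(\lambda)|^{-2}$ on $\Lambda$. By symmetry, $q_j$ is real and has the parity of $j$. The zeros are simple and imaginary, and those of consecutive polynomials interlace. Thus $\rho$ is odd and positive real.

From now on $j\in\{m-2,m-1\}$. Normalization gives $|q_j|\le\sqrt\tau\,|\Pi|$ on $\Lambda$. Apply Lagrange interpolation at $\lambda_1,\dots,\lambda_m$ to $(1+s)^{m-1-j}q_j$. By (20) and (21),

$$|q_j/\Pi|\lesssim e^{\tau U/2}|1+s|^{j-m}\qquad(\sigma\ge0).\tag{22}$$

Define $h_j(s)=\sum_\Lambda w(\lambda)q_j(\lambda)/(s-\lambda)$. By orthogonality, every polynomial $f$ of degree at most $j$ satisfies

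$$f(s)h_j(s)=\sum_\Lambda\frac{w(\lambda)f(\lambda)q_j(\lambda)}{s-\lambda}.\tag{23}$$

First take $f=S/((s-\lambda_1)(s-\lambda_m))$. At each lattice point, either $f=0$ or $U=o(1)$, so (20) gives $\sum w|f|^2\lesssim1$. Cauchy–Schwarz and (21) then yield

$$|\Pi h_j|\lesssim e^{-\tau U/2}|1+s|^2\qquad(\sigma\ge1/\tau).\tag{24}$$

Next take $f=q_j$. This shows that

$$H_j:=(-1)^jq_jh_j=\sum_\Lambda\frac{w(\lambda)|q_j(\lambda)|^2}{s-\lambda}$$

is positive real, with $H_j(1)\le1$. By (22), the masses $w|q_j|^2$ at $|\lambda|>t$ have sum $\lesssim1/t$ for $t\ge\omega_2$. Half of the unit total mass therefore lies within distance $e^{o(\tau)}$ of the origin. Hence $H_j(1)\gtrsim1$, and (1) gives

$$|H_j|\gtrsim|1+s|^{-2}\qquad(\sigma\ge1/\tau).\tag{25}$$

In particular, at $s=1$ both (22) and (24) are equalities up to factors $e^{o(\tau)}$.

**Parts (ii) and (iii).** Let $\varpi(s)=\Pi(s)\Pi(-s)$. The function $q_j\coth(s\tau/2)/\varpi-h_j$ has no poles on $\Lambda$, and tends to zero on the circles $|s|=(2l+1)\pi/\tau$ as $l\to\infty$. It therefore equals $p_j/\varpi$ for a real polynomial $p_j$, and $\Delta_j=\varpi h_j$. Since $h_j=\pm H_j/q_j=O(s^{-j-1})$ as $s\to+\infty$, we have $\deg p_j\le m+1$. Now

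$$\Big|\frac{q_j}{\Delta_j}\Big|=\frac{|q_j/\Pi|^2}{|H_j|}\,\Big|\frac{\Pi(s)}{\Pi(-s)}\Big|,\qquad\Big|\frac{\Delta_j}{q_j}\Big|=\frac{|\Pi h_j|^2}{|H_j|}\,\Big|\frac{\Pi(-s)}{\Pi(s)}\Big|.$$

The ratio $|\Pi(s)/\Pi(-s)|$ is at least $1$ in $\sigma\ge0$, and at most $(1+2/(\tau\eta-1))^m=O(1)$ in $\sigma\ge\eta$. Parts (ii) and (iii) follow from (22), (24), and (25).

**Part (i).** The equalities at $s=1$ give the estimates for $\rho(1)$ and for $\vartheta(1)=-h_{m-1}(1)/h_{m-2}(1)$. The latter number is positive, because $h_j(1)$ has sign $(-1)^j$.

For real $t$, put $q=q_{m-1}+itq_{m-2}$ and $h=h_{m-1}+ith_{m-2}$. Then $q^2=(-1)^{m-1}|q|^2$ on $\Lambda$. By orthogonality, $\sum w(\lambda)q(\lambda)(q(s)-q(\lambda))/(s-\lambda)$ is an imaginary constant. Hence

$$(-1)^{m-1}\operatorname{Re}(qh)=\operatorname{Re}\sum_\Lambda\frac{w|q|^2}{s-\lambda}>0\qquad(\sigma>0).$$

So $h$ has no zeros in $\sigma>0$, which means that $\vartheta$ omits the value $it$ there. Since $t$ is arbitrary and $\vartheta(1)>0$, the function $\vartheta$ is positive real.

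Finally, let $j=m-1$. The rational function

$$p_j/q_j=\coth(s\tau/2)+(-1)^m\varpi H_j/q_j^2$$

is odd, and is asymptotic to a positive multiple of $s$ as $s\to+\infty$. Let $z$ be a zero of $q_j$, and put $l_z(s)=q_j(s)/((s-z)q_j'(z))$, which is real on the imaginary axis. By the definition of $p_j$ and by orthogonality, the residue of $p_j/q_j$ at $z$ is

$$\varpi(z)\sum_\Lambda w\,l_z=\varpi(z)\sum_\Lambda w\,l_z^2>0.$$

The partial fraction expansion now shows that $p_j/q_j$ is positive real. ∎
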